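# Tractability via Symmetry: The Parameterized Complexity of Counting and Sampling Quantized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Sommer and Sorge recently showed that a ReLU network with $d$ quantization levels can be trained in fixed-parameter time when the data are low-dimensional and the architecture has small treewidth. Their algorithm returns *some* network that fits the data. Several generalization guarantees instead concern a *uniformly random* such network, and depend on how many there are. We determine when these networks can be counted and sampled under the same parameterizations, and find that the answer depends on the parity of $d$. For $d=2$, both tasks are fixed-parameter tractable. For odd $d\ge3$, exact counting is #W[1]-hard, yet there is a deterministic fixed-parameter approximation scheme and an exactly uniform sampler. For even $d\ge4$, even crude approximate counting and sampling are W[1]-hard. Both lower bounds hold with one input neuron, one output neuron and one data point. Deleting a single weight value makes approximation and sampling tractable for even $d$ as well.

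## 1 Introduction

Many settings of the weights of a neural network usually fit the same data, and it matters which one is chosen. A well-studied rule is to choose uniformly at random. Experiments suggest that this rule generalizes well (Valle-Pérez et al., 2019; Chiang et al., 2023), and for quantized networks Buzaglo et al. (2024) proved that it does when the labels come from a narrow teacher. A central quantity here is the *evidence* $Z$, the fraction of all parameter settings that fit the data. Indeed, $\ln(1/Z)$ is the complexity term of the corresponding PAC-Bayes bound. The sampler in the analysis of Buzaglo et al. guesses networks until one fits. This takes $1/Z$ trials in expectation, which can be exponential in the size of the network.

For finding just one fitting network, much better is known. Ganian et al. (2026) introduced the problem $d$-QNNT of training a ReLU network whose numbers come from a domain of $d$ integers. They proved it fixed-parameter tractable (FPT) w.r.t. the input dimension $\alpha$, the treewidth $\mathrm{tw}$ of the architecture, and either the output dimension $\omega$ or the error bound $\ell$. Their key lemma prunes any solution until each neuron has few nonzero weights. Pruning preserves the existence of solutions, but not their number or distribution. We therefore ask whether a *typical* solution is as easy to obtain as an arbitrary one.

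> **#$d$-QNNT**
>
> **Input:** An architecture $G$ with $\alpha$ inputs and $\omega$ outputs, a multiset $\mathcal D$ of $d$-quantized data points, and an error bound $\ell$.
>
> **Output:** The fraction $Z$ of $d$-quantized networks over $G$ whose error on $\mathcal D$ is at most $\ell$.

The associated sampling problem asks for a uniformly random such network.

**Contributions.** We classify both problems for every $d\ge2$; see Table 1.

| Domain | Finding a solution | Exact counting | Approximate counting | Sampling |
|---|---|---|---|---|
| $d=2$ | FPT | FPT (Prop. 1) | FPT (Prop. 1) | FPT (Prop. 1) |
| odd $d\ge3$ | FPT | #W[1]-hard (Thm. 2) | FPT (Thm. 3) | FPT (Thm. 4) |
| even $d\ge4$ | FPT | W[1]-hard (Thm. 1) | W[1]-hard (Thm. 1) | W[1]-hard (Thm. 1) |

*Table 1: The complexity w.r.t. either $\alpha+\mathrm{tw}+\omega$ or $\alpha+\mathrm{tw}+\ell$. The results on finding a solution are due to Ganian et al. (2026). Hardness of sampling is under randomized reductions.*

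Our **first set of contributions** consists of two lower bounds. Both concern the simplest training task, mapping the single input $0$ to the single output $0$, on architectures of constant depth. For even $d\ge4$, it is W[1]-hard w.r.t. treewidth to estimate $Z$ even within a factor of $2^{n^{1/3}}$, where $n$ is the number of neurons. For odd $d\ge3$, computing $Z$ exactly is #W[1]-hard.

Our **second set of contributions** consists of algorithms. For odd $d$ we approximate $Z$ deterministically to any relative error, and we sample exactly uniformly in expected fixed-parameter time. For these $d$, each result implies the treewidth theorems of Ganian et al. Parity matters because an even domain such as $\{-1,0,1,2\}$ contains one value whose negative is missing. If this value is forbidden as a weight, both algorithms apply again (Corollary 2).

**Technical Overview.** A direct dynamic program for counting must remember partial input sums as large as $n$, which leads to $n^{\Omega(\mathrm{tw})}$ states. Rounding these counters in the manner of Lampis (2014) does not suffice. The errors of up to $n$ neurons multiply, so each neuron needs relative accuracy about $1/n$.

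We use two consequences of symmetric weights instead. First, any behavior of a neuron that is possible at all has inverse-polynomial probability, because the weights outside a pruned solution cancel that often (Lemma 6). Second, this probability is very close to a sum of polylogarithmically many exponential functions of the counters (Lemmas 7 and 8). An exponential factorizes over the incoming arcs, so the large counters need not be stored.

For even $d$ the weights have mean $1/2$, and a neuron of large indegree is inactive only with exponentially small probability. The exponent is a nonlinear function of the neuron's inputs. We tune it to penalize every violation of a subset-sum equation. For odd $d$ no such effect exists, and we encode the equations in the residues of $Z$ modulo primes.

**Related Work.** The complexity of finding one discrete network has been studied from Judd (1990) to Doron-Arad (2025) and Ganian et al. (2026), whose model and pruning lemma we use. El Alaoui and Gamarnik (2024) rule out certain classes of samplers for a binary perceptron on random high-dimensional data. Counting over the *inputs* of a fixed network is a different problem; see, e.g., Feischl et al. (2026). We know of no earlier parameterized classification of counting or sampling the weights.

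Several of our tools are classical: exponential tilting (Dembo & Zeitouni, 1998), interpolation in counting reductions (Valiant, 1979), congruences for constant terms (Rowland & Zeilberger, 2014), and sampling through counting (Jerrum et al., 1986). Approximation by short exponential sums and the low numerical rank of real Vandermonde matrices are known in numerical analysis (Beylkin & Monzón, 2005; Beckermann & Townsend, 2017). We prove the versions that we need.

## 2 Preliminaries

We follow the model of Ganian et al. (2026). Fix $d\ge2$ and let $m=\lfloor d/2\rfloor$. Hidden constants may depend on $d$. The domain $\mathbb Z_d$ is $\{-m,\dots,m\}$ for odd $d$ and $\{-m+1,\dots,m\}$ for even $d$. Let $\mathrm{ReLU}_d(y)=\min\{m,\max\{0,y\}\}$.

An *architecture* is a directed acyclic graph $G$ on $n\ge2$ neurons, arranged in layers so that every arc leads to the next layer. Its sources (*inputs*) form the first layer and its sinks (*outputs*) form the last. A *network* assigns a weight in $\mathbb Z_d$ to each arc and a bias in $\mathbb Z_d$ to each non-input neuron. Such a neuron takes the value $\mathrm{ReLU}_d(S-b)$, where $S$ is the weighted sum of the values of its in-neighbors and $b$ is its bias.

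The *error* of a network counts the pairs $(x,y)\in\mathcal D$, with multiplicity, for which the output on $x\in\mathbb Z_d^\alpha$ differs from $y\in\mathbb Z_d^\omega$. A *solution* is a network of error at most $\ell$. Thus $Z$ is the probability that independent uniform weights and biases form a solution.

Throughout, $W$, $W'$ and $B$ are independent and uniform on $\mathbb Z_d$, and $S_N$ is a sum of $N$ independent copies of $W$. For odd $d$, the characteristic function $\varphi(\theta)=\mathbb E\,e^{i\theta W}$ is real.

**Treewidth.** We refer to Cygan et al. (2015) for treewidth and parameterized complexity, and to Flum and Grohe (2004) for #W[1]. Hardness is under parameterized Turing reductions. A tree decomposition of width at most $2\mathrm{tw}+1$ can be computed in time $2^{O(\mathrm{tw})}n$ (Korhonen, 2021). We make it *nice*: the root and leaf bags are empty, and each non-leaf node introduces a neuron, introduces an arc, forgets a neuron, or joins two equal bags. Each arc is introduced exactly once.

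**Multidimensional Subset Sum (MSS).** Given nonzero items $a_1,\dots,a_r\in\mathbb N^k$ and a target $s\in\mathbb N^k$ in unary, MSS asks for $I\subseteq[r]$ with $\sum_{i\in I}a_i=s$. It is W[1]-hard w.r.t. $k$ (Ganian et al., 2021), and counting its solutions is #W[1]-hard.

Both facts follow from a standard parsimonious reduction from multicolored clique. Number the vertices $1,\dots,\nu$, and take one item per vertex and per edge. Coordinates with target $1$ select one vertex of each color and one edge for each pair of colors. Each ordered pair $(i,j)$ of distinct colors has a further coordinate with target $\nu$. To this coordinate, a vertex $v$ of color $i$ contributes $v$, and an edge from $v$ to color $j$ contributes $\nu-v$.

We write $|a_i|=\sum_ja_{ij}$, $A_j=\sum_ia_{ij}$ and $A=\sum_jA_j$. We may assume that $A_j\ge\max\{1,s_j\}$, so that $r,k\le A$. By scaling, we may also assume that $A$ exceeds any given constant.

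## 3 Lower Bounds for #$d$-QNNT

A *zero instance* has one input neuron, $\ell=0$, and a single data point whose entries are all $0$. Training is trivial on such instances, since the all-zero network is a solution. A *child* of a neuron $u$ is a neuron whose only in-neighbor is $u$.

**Theorem 1.** *Let $d\ge4$ be even. Approximating $Z$ within a factor of $2^{n^{1/3}}$ is W[1]-hard w.r.t. treewidth, even on zero instances with one output and five hidden layers. On the same instances, sampling a solution within total variation distance $1/2$ of uniform is W[1]-hard under randomized reductions.*

We need two lemmas, in which $d=2m\ge4$. A child of a neuron with value $\sigma\in\{0,\dots,m\}$ has value $Y_\sigma=\mathrm{ReLU}_d(\sigma W-B)$. It contributes $X_\sigma=W'Y_\sigma$ to an out-neighbor. A neuron known to have value $m$ contributes $X_*=mW'$. For $\sigma\in\{0,\dots,m,*\}$, put
$$\Lambda_\sigma(\theta)=\ln\mathbb E\,e^{-\theta X_\sigma}.$$

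**Lemma 1.** *Each $Y_\sigma$ stochastically dominates $Y_0$. Moreover, there is a rational $\lambda>0$ such that*

1. $\Lambda_0(\lambda)>\Lambda_\sigma(\lambda)$ *for all* $\sigma\in[m]$;
2. $\Lambda_*'(\lambda)>0>\Lambda_m'(\lambda)$;
3. $\Lambda_0'(\lambda)\ne\Lambda_m'(\lambda)$.

*Proof.* Let $h(y)=\Pr[-B\ge y]$. For integers $y$, this is $(m-y)/(2m)$ truncated to $[0,1]$. For $t\in[m]$ and integers $y\ge0$ we have $h(t-y)+h(t+y)\ge2h(t)$. Indeed, either $h(t-y)=1>2h(t)$, or $h(t-y)=h(t)+y/(2m)$ while $h(t+y)\ge h(t)-y/(2m)$. Pairing each weight $w\in[m]$ with $1-w$ gives
$$\Pr[Y_\sigma\ge t]=\frac1{2m}\sum_{w=1}^m\big(h(t-\sigma w)+h(t+\sigma w-\sigma)\big)\ge h(t)=\Pr[Y_0\ge t].$$
For $\sigma\ge1$ the inequality is strict at $t=m$, as $Y_\sigma$ can equal $m$ and $Y_0$ cannot.

The function $M(\theta)=\mathbb E\,e^{-\theta W}$ is strictly convex, has $M'(0)=-1/2$, and tends to infinity because $W$ can be negative. Let $\theta_1>0$ be its minimizer. For $\sigma\in\{0,\dots,m\}$ we have $\Lambda_\sigma(\theta)=\ln\mathbb E\,M(\theta Y_\sigma)$.

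At $\theta=\theta_1/m$, the map $y\mapsto M(\theta y)$ is strictly decreasing on $\{0,\dots,m\}$, so (1) holds there. Also $\Lambda_m'(\theta)<0$ there, since $Y_m$ takes the value $1<m$ with positive probability. These inequalities persist slightly to the right of $\theta_1/m$, where $\Lambda_*(\theta)=\ln M(m\theta)$ has positive derivative. Finally, $\Lambda_0-\Lambda_m$ is analytic, vanishes at $0$, and is not identically zero. Hence (3) fails only at isolated points. ∎

**Lemma 2.** *Fix $\theta>0$. Let $S$ be a sum of $N\ge1$ independent variables, each distributed as one of $X_0,\dots,X_m,X_*$. Let $\Gamma(t)=\ln\mathbb E\,e^{-tS}$ and $V=\mathrm{ReLU}_d(S-B)$, with $B$ independent of $S$. There is a constant $c>0$ such that:*

*(a) $\Pr[V<m]\le\exp\big(\Gamma(\theta)-c\,\Gamma'(\theta)^2/N+O(1)\big)$.*

*(b) If $|\Gamma'(\theta)|=O(1)$, then $\Pr[V=0]\ge\exp\big(\Gamma(\theta)-O(\sqrt N)\big)$.*

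*Proof.* (a) If $V<m$, then $S<2m$. By Markov's inequality, this has probability at most $e^{2mt+\Gamma(t)}$ for every $t\ge0$. The summands are bounded by $m^2$ in absolute value, so $|\Gamma'|\le m^2N$ and $0\le\Gamma''\le m^4N$. Take $\xi=\min\{\theta/m^2,1/m^4\}$ and $t=\theta-\xi\Gamma'(\theta)/N\in[0,2\theta]$. Taylor's theorem gives $\Gamma(t)\le\Gamma(\theta)-\xi\Gamma'(\theta)^2/(2N)$.

(b) Reweight the distribution by $e^{-\theta S-\Gamma(\theta)}$. The summands remain independent and bounded, and $S$ now has mean $-\Gamma'(\theta)=O(1)$ and variance $\Theta(N)$. By the Berry–Esseen theorem, the event $-\sqrt N\le S\le0$ has reweighted probability $\Omega(1)$ for large $N$. Its original probability is thus $\Omega(e^{\Gamma(\theta)-\theta\sqrt N})$. Together with $B=0$, it implies $V=0$. For bounded $N$, it suffices that $\Pr[S=0]>0$. ∎

*Proof of Theorem 1.* We reduce from MSS. Take $\lambda$ from Lemma 1 and define the positive constants
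$$\delta=\Lambda_0(\lambda)-\Lambda_m(\lambda),\qquad\kappa=\min_{\sigma\in[m]}\big(\Lambda_0(\lambda)-\Lambda_\sigma(\lambda)\big),\qquad\gamma=-\min_\theta\Lambda_0(\theta).$$
The last minimum is negative and is attained at some $\theta_0>0$, because $X_0$ has positive mean and can be negative. Set $L=A^8$.

**Construction.** A *pinned* neuron is joined to the input by $K$ private paths, where $K$ is fixed below. We will see that its value is $m$ with overwhelming probability. *Ballast* for a neuron consists of additional private in-neighbors, each of which is either pinned or the child of a private pinned neuron. When the pinned neurons have value $m$, these contribute $X_*$ and $X_m$, respectively.

By Lemma 1(2), any list of $N$ summands can be *balanced*. This means adding $O(N)$ ballast neurons so that the whole sum has $|\Gamma'(\lambda)|=O(1)$.

*Description of the architecture.* The input forms layer 0.

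- For each item $i$, layer 2 contains a *selector* $u_i$. Its in-neighbors are $\delta L|a_i|/\gamma+O(1)$ private children of the input.
- For each coordinate $j$, layer 4 contains a *hub* $h_j$. Its in-neighbors include $La_{ij}$ private children of $u_i$ for every $i$. It also gets ballast that balances $Ls_j$ summands $X_0$ together with $L(A_j-s_j)$ summands $X_m$. Its indegree is $N_j=O(LA_j)$.
- Layer 6 contains the output. Its in-neighbors are $Q$ children of every hub, together with ballast that balances $kQ$ summands $X_0$.

Let $E$ be the event that all pinned neurons have value $m$. Given $E$ and the selector values, the weighted sum at $h_j$ is as in Lemma 2. Call its logarithmic moment generating function $\Gamma_j$. Define $\Gamma_{\rm out}$ likewise, given $E$ and the hub values.

Let $\Phi_1$ be the value of $\sum_j\Gamma_j(\lambda)$ when all selectors equal $m$. Then $|\Phi_1|=O(LA)$, and we choose $Q=O(LA)$ with $\kappa Q\ge|\Phi_1|+L$. Let $\Phi_2$ be the value of $\Gamma_{\rm out}(\lambda)$ when all hubs equal $0$, and put $\Phi=\Phi_1+\Phi_2$. Then $|\Phi|=O(LA^2)$, and there are $O(LA^2)$ pinned neurons.

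A pinned neuron receives $K$ independent bounded contributions, each of mean at least $\mathbb E[Y_0]/2>0$ by Lemma 1. By Hoeffding's inequality, its value differs from $m$ with probability $e^{-\Omega(K)}$. We choose $K=O(LA^2)$ so that $\Pr[\neg E]\le e^{-|\Phi|-L}$.

The architecture has $n=O(L^2A^4)=O(A^{20})$ neurons. It can be built in polynomial time, since $O(\log A)$ digits of the real constants suffice. Deleting the input, the output and the hubs leaves a forest, so the treewidth is at most $k+3$.

**Intuition.** The output can afford to be $0$ only if all hubs are $0$. Switching a selector from $m$ to $0$ is unlikely, but it helps the hubs to be $0$, and these two effects cancel to first order. What remains is the quadratic term of Lemma 2(a), which measures the violation of the equations.

**Correctness.** A *configuration* lists the values $\sigma_1,\dots,\sigma_r$ of the selectors and the values of the hubs. It is *good* if all hubs are $0$, all $\sigma_i$ lie in $\{0,m\}$, and $I=\{i:\sigma_i=0\}$ solves the MSS instance. Whenever all $\sigma_i$ lie in $\{0,m\}$, the choice of ballast gives
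$$\Gamma_j'(\lambda)=L\Big(\sum_{i\in I}a_{ij}-s_j\Big)\big(\Lambda_0'(\lambda)-\Lambda_m'(\lambda)\big)+O(1).\tag{1}$$
For all selector values,
$$\sum_j\Gamma_j(\lambda)-\sum_{i:\sigma_i<m}\delta L|a_i|=\Phi_1-L\sum_{i:\sigma_i<m}|a_i|\big(\Lambda_0(\lambda)-\Lambda_{\sigma_i}(\lambda)\big).\tag{2}$$

The *mass* of a configuration is the probability, given $E$, that it occurs and the output is $0$. The mass is a product of one conditional probability for each selector, each hub and the output. We apply Lemma 2 with $\theta_0$ to the selectors, where $\Gamma(\theta_0)=-\delta L|a_i|+O(1)$ and $\Gamma'(\theta_0)=0$. We apply it with $\lambda$ to the other factors.

Consider a good configuration. Each selector with $\sigma_i=m$ contributes at least $1/2$ by part (a). Part (b) applies to all other factors, by (1) and the balancing of the output. By (2), the mass is at least
$$\exp\big(\Phi-O(A\sqrt L)\big)=\exp\big(\Phi-O(A^5)\big).$$

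Now consider a configuration that is not good. If some hub is nonzero, the output factor alone is at most $\exp(\Phi_2-\kappa Q+O(1))\le\exp(\Phi-L+O(1))$. Otherwise, part (a) and (2) bound the mass by
$$\exp\Big(\Phi-L\sum_{i:\sigma_i<m}|a_i|\big(\Lambda_0(\lambda)-\Lambda_{\sigma_i}(\lambda)\big)-c\sum_j\frac{\Gamma_j'(\lambda)^2}{N_j}+O(A)\Big).$$
If some $\sigma_i\notin\{0,m\}$, the first subtracted term is at least $\kappa L$. If not, some equation is violated, and by (1) the second subtracted term is $\Omega(L/A)$. In every case the mass is at most $\exp(\Phi-\Omega(A^7))$. This bound survives summing over all $e^{O(A)}$ configurations and adding $\Pr[\neg E]$.

Hence $\ln Z\ge\Phi-O(A^5)$ for yes-instances, and $\ln Z\le\Phi-\Omega(A^7)$ for no-instances. We can compute $\Phi$ to within $1$, and $n^{1/3}=O(A^{20/3})$. So the stated approximation separates the two cases.

In a yes-instance, all but an $o(1)$ fraction of the solutions have a good configuration. The stated sampler therefore reveals a solution of MSS with probability at least $1/3$, and this solution can be verified. ∎

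For odd $d$, only exact counting is hard.

**Theorem 2.** *Let $d\ge3$ be odd. Then #$d$-QNNT is #W[1]-hard w.r.t. treewidth, even on zero instances with one output and two hidden layers.*

Let $d=2m+1$ and $T_N=\Pr[S_N=0]$. The weighted sum $S$ at a neuron is now symmetric, so
$$\Pr[\mathrm{ReLU}_d(S-B)=0]=\tfrac12\big(1+\Pr[S=B]\big).\tag{3}$$
If $N$ in-neighbors have value $1$ and the others have value $0$, this equals $(1+T_{N+1})/2$. Note that $T_1=T_2=1/d>T_3$.

The next lemma turns the numbers $T_N$ into a threshold test. Their denominators are powers of $d$, so they can be reduced modulo any prime $q>d$.

**Lemma 3.** *Let $q>d$ be prime and put $D_q(e)=T_{q-1+e}-T_{2q-1+e}$. Modulo $q$, we have $D_q(0)\not\equiv0$, and $D_q(e)\equiv0$ for $1\le e\le q/m$.*

*Proof.* Let $u(z)=\sum_{|j|\le m}z^j$, so that $d^NT_N$ is the constant term of $u^N$. Modulo $q$ we have $u(z)^q\equiv u(z^q)$ and $d^q\equiv d$. If $0\le mN<q$, the only exponent of $u^N$ that is divisible by $q$ is $0$, and so $T_{cq+N}\equiv T_cT_N$. As $T_1=T_2$, this proves the second claim.

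For the first claim, work with formal Laurent series over $\mathbb F_q$. There,
$$\frac1{u(z)}=\frac{z^m(1-z)}{1-z^d}=\sum_{j\ge1}\chi(j)z^j,$$
where $\chi(j)=\pm1$ if $j\equiv\pm m\pmod d$, and $\chi(j)=0$ otherwise. The constant term of $u^{cq-1}=u(z^q)^c/u(z)$ is $\sum_{j\ge1}\chi(jq)\,[z^{-j}]u^c$.

Exactly one $j_0\in[m]$ has $\epsilon:=\chi(j_0q)\ne0$, and then $\chi((d-j_0)q)=-\epsilon$. Since $[z^{-j}]u^2=d-j$ for $1\le j<d$, the constant terms for $c=1$ and $c=2$ are $\epsilon$ and $\epsilon(d-2j_0)$. Therefore $D_q(0)\equiv\epsilon-\epsilon(d-2j_0)/d=2\epsilon j_0/d\not\equiv0$. ∎

The second lemma allows the reduction to use many outputs.

**Lemma 4.** *Let $d\ge3$ be odd. The evidence of a zero instance $G$ with one hidden layer can be computed in polynomial time from the evidence of zero instances with two hidden layers, one output, and treewidth at most $\mathrm{tw}(G)+2$.*

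*Proof.* Let $V_1,\dots,V_\omega$ be the random output values of $G$, and put $f(\theta)=\mathbb E\prod_i\varphi(\theta V_i)$. Since $\varphi(2\pi\sigma/d)=0$ for $\sigma\in[m]$, the evidence of $G$ equals $f(2\pi/d)$. The function $f$ is a rational polynomial in $y=\cos\theta$ of degree at most $m^2\omega$. It suffices to find its coefficients.

Add a new output. Its in-neighbors are the old outputs and the ends of $t$ private paths from the input. Let $Y$ be the value at the end of such a path, and put $\psi(\theta)=\mathbb E\,\varphi(\theta Y)$. By (3), the evidence of the new instance is $(1+\mu_t)/2$, where
$$\mu_t=\frac1\pi\int_0^\pi f\varphi\,\psi^t\,d\theta.$$
This is a linear equation in the coefficients of $f$. Its own coefficients are rational and computable in polynomial time.

Put $D=m^2\omega+m$. We show that the equations for $0\le t\le CD\log D$ determine $f$, for a suitable constant $C$. Otherwise there is a nonzero real polynomial $g(y)$ of degree at most $D$ with $\int_0^\pi g\,\psi^t\,d\theta=0$ for all these $t$.

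View $\psi$ as a fixed polynomial in $y$. Since $\Pr[Y=1]>0$, we have $\psi(1)=1$, $\psi'(1)>0$, and $-1\le\psi<1$ on $[-1,1)$. So there are constants $y_0<y_1<1$ such that $\psi$ is strictly increasing on $[y_0,1]$ and $\psi\le\psi(y_0)$ on $[-1,y_0]$.

Let $F=g\prod_\zeta(\psi-\psi(\zeta))$, where $\zeta$ ranges over the roots of $g$ in $[y_0,1]$ with multiplicity. Then $F$ is nonzero, has degree $O(D)$, and does not change sign on $[y_0,1]$. Scale it so that $F\ge0$ there and $\max_{[-1,1]}|F|=1$.

At least half of the interval $[y_1,1]$ has distance $\Omega(1/D)$ from every complex root of $F$. At such points $F\ge D^{-O(D)}$, because each linear factor of $F$ is at most $O(D)$ times larger in absolute value anywhere in $[-1,1]$. Consequently,
$$\int_0^\pi F\cdot(1+\psi)^t\,d\theta\ge D^{-O(D)}\big(1+\psi(y_1)\big)^t-\pi\big(1+\psi(y_0)\big)^t.$$
This is positive for some $t=O(D\log D)$. But the integrand is $g$ times a polynomial in $\psi$ of degree at most $t+D$, a contradiction for large $C$. ∎

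*Proof of Theorem 2.* We count the solutions of an MSS instance. By Lemma 4, we may query zero instances with one hidden layer and any number of outputs.

**Construction.** Let the graph $H$ have, for each item $i$, a cycle on $2|a_i|+2$ vertices with color classes $C_i^+$ and $C_i^-$. There are $2k$ *hubs* $h=(j,\pm)$. The set $U_{(j,\pm)}$ contains $a_{ij}$ vertices of $C_i^\pm$ for every $i$. Put $s_{(j,+)}=s_j$ and $s_{(j,-)}=A_j-s_j$.

Fix a prime $q>d(A+1)$ and numbers $c_h\in\{1,2\}$. For each hub $h$, add $c_hq-2-s_h$ new isolated vertices to $H$ and put them in $U_h$.

A maximum independent set $J$ of $H$ contains all isolated vertices and one color class of each cycle. These sets thus correspond to the item sets $I=\{i:C_i^+\subseteq J\}$, and
$$|J\cap U_h|+1=c_hq-1+e_h(I),\qquad\text{where }e_{(j,\pm)}(I)=\pm\Big(\sum_{i\in I}a_{ij}-s_j\Big).$$

*Description of the queries.* Make the vertices of $H$ children of the input. Make each hub $h$ an output with in-neighborhood $U_h$. The hidden values are independent. Each is $0$ with probability $\pi_0=(m+1)/d$ and is $1$ with probability $\pi_1=1/d$. The evidence is a sum over the hidden values, and we restrict this sum in three nested steps.

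Each step modifies the instance so that every term is multiplied by $\beta^t$. Here $\beta$ depends on the term and lies in a known set of polynomially many positive rationals. Taking $t=1,2,\dots$ and solving a Vandermonde system isolates the terms with any given $\beta$.

1. Give every hidden neuron $t$ children as further outputs. The probability $\Pr[\sigma W=B]$ is $1/d$ for $\sigma\in\{0,1\}$ and is smaller for $\sigma\ge2$. By (3), the largest $\beta$ selects the terms in which all hidden values are $0$ or $1$.
2. For each edge of $H$, add $t$ outputs whose in-neighbors are its two ends, and apply Step 1. As $T_1=T_2>T_3$, the largest $\beta$ selects the terms in which the neurons of value $1$ form an independent set.
3. Attach $t$ pendant vertices to each vertex of $H$, and apply Step 2 to the enlarged graph. Summing over the pendant vertices gives a factor $\pi_0^t$ for each original vertex of value $1$, and $(\pi_0+\pi_1)^t$ for each of value $0$. Thus $\beta$ determines the size of the independent set in $H$, and we select the maximum size.

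In every query, deleting the input and the hubs leaves a graph of treewidth at most $2$. All queries therefore have treewidth $O(k)$.

**Correctness.** All maximum independent sets have the same known probability. After dividing by it, we have computed $\sum_I\prod_h\frac12(1+T_{c_hq-1+e_h(I)})$. Inclusion–exclusion over the $2^{2k}$ ways of deleting hubs yields $\sum_I\prod_hT_{c_hq-1+e_h(I)}$. A signed sum over the $2^{2k}$ choices of the $c_h$ then yields
$$\sum_{I\subseteq[r]}\prod_hD_q\big(e_h(I)\big).$$
If $I$ is not a solution, then $1\le e_h(I)\le A$ for some $h$. By Lemma 3, the sum is therefore congruent modulo $q$ to the number of solutions times the known unit $D_q(0)^{2k}$. There are at most $2^r$ solutions. So $r+1$ primes of polynomial size determine their number by the Chinese remainder theorem. ∎

## 4 Fixed-Parameter Tractability

In this section the parameter is $p+\mathrm{tw}$, where $p\ge1$ is the number of distinct data points. Corollary 1 translates this into the parameters of Table 1. Until Proposition 1, $d=2m+1$ is odd. We write $|\mathcal I|$ for the size of the instance. The letter $g$ denotes a computable function of the parameter, which may change between statements. Since $(\log x)^g\le g^{O(g)}x$, a running time of $(\log n)^g|\mathcal I|^{O(1)}$ is fixed-parameter.

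The *type* of a neuron is the vector of its values on the $p$ data points. Let $\mathcal T=\mathbb Z_d^p$ be the set of types, and let $t=d^p$. The *profile* $N=(N_\tau)_{\tau\in\mathcal T}$ of a neuron counts its in-neighbors of each type. If $s_\tau$ is the total weight of the arcs from in-neighbors of type $\tau$, then the neuron has type
$$\mathrm{ReLU}_d\Big(\sum_\tau s_\tau\tau-B\mathbf 1\Big).\tag{4}$$
The $s_\tau$ are independent, and $s_\tau$ is distributed as $S_{N_\tau}$. Let $P(\sigma\mid N)$ be the probability that (4) equals $\sigma$.

A *typing* assigns a type $\sigma_v$ to each neuron $v$, where the inputs get the types prescribed by the data. It determines all profiles $N_v$ and the error. Different neurons have independent parameters, so
$$Z=\sum_{\substack{\text{typings of}\\\text{error}\le\ell}}\ \prod_{v\text{ not an input}}P(\sigma_v\mid N_v).\tag{5}$$

We use the following result, which rests on Steinitz' Lemma. The explicit bound and the fact that weights are only set to zero are taken from its proof.

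**Lemma 5** (Ganian et al., 2026, Lemma 1)**.** *Let a network have zero error on a data set with at most $p$ distinct input vectors. By setting some weights to zero, one obtains a zero-error network in which every neuron has at most $\Delta=2(2d^2p+1)^p+1$ incoming arcs of nonzero weight.*

Symmetry strengthens this existence statement to a lower bound on probability.

**Lemma 6.** *Whether $P(\sigma\mid N)>0$ depends only on $\sigma$ and the truncated profile $(\min\{N_\tau,\Delta\})_\tau$. If it is positive, it is at least $\rho:=d^{-(\Delta+t+1)}(d^2n)^{-p}$.*

*Proof.* Apply Lemma 5 to the neuron alone, with its in-neighbors as inputs. If $\sigma$ is attainable, it is attainable with at most $\Delta$ nonzero weights. Additional arcs can always get weight zero, so the first claim follows.

Fix the bias and the nonzero weights of such a sparse choice. For each type with an odd number of remaining arcs, fix one more weight to zero. These values occur with probability at least $d^{-(\Delta+t+1)}$.

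Split the remaining arcs into two halves with equal profiles. Their contributions $Y,Y'\in\mathbb Z^p$ are independent, identically distributed and symmetric, and each takes at most $(d^2n)^p$ values. By the Cauchy–Schwarz inequality,
$$\Pr[Y+Y'=0]=\sum_y\Pr[Y=y]^2\ge(d^2n)^{-p}.\qquad∎$$

It thus suffices to approximate the factors of (5) with a small *additive* error. We start with a single type. A *block* is one of the sets $\{0\}$ and $\pm\{2^i,\dots,2^{i+1}-1\}$ for $i\ge0$.

**Lemma 7.** *Given $n$ and $q$, one can compute in time $(nq)^{O(1)}$ rationals $x_1,\dots,x_R$ with $R=O(q\log n)$, and functions $c_1,\dots,c_R$ that are rational polynomials of degree less than $q$ on each block, such that*
$$\Big|\Pr[S_N=s]-\sum_{j=1}^Rc_j(s)\,x_j^N\Big|\le O(n)\cdot2^{-\Omega(q)}\qquad\text{for }0\le N\le n,\ |s|\le mn.$$

*Proof.* Consider the matrix with entries
$$M_{N,s}=\Pr[S_N=s]=\frac1\pi\int_0^\pi\varphi(\theta)^N\cos(s\theta)\,d\theta.\tag{6}$$

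*Columns.* Cover $[0,1]$ by $O(\log n)$ intervals $[1-(2/3)^i,\,1-(2/3)^{i+1}]$ and one last interval of length at most $1/(2n)$. The nodes $x_j$ are $q$ equally spaced points in each interval, together with their negatives. Let $\mathcal U$ be the span of the vectors $(x_j^N)_{0\le N\le n}$, where $0^0=1$.

Let $x$ lie in one of the intervals $J$, and interpolate $x^N$ at the $q$ nodes in $J$. The Lagrange coefficients do not depend on $N$. The error is zero for $N<q$. Otherwise it is at most $\binom Nq\xi^{N-q}|J|^q$ for some $\xi\in J$.

For the last interval, this is at most $(n|J|)^q\le2^{-q}$. For the other intervals, $|J|\le(1-\xi)/2$, so the error is at most $2^{-q}\binom Nq\xi^{N-q}(1-\xi)^q\le2^{-q}$. Negative $x$ is handled by the negated nodes.

Thus for every $x\in[-1,1]$, the vector $(x^N)_N$ is entrywise within $2^{-q}$ of $\mathcal U$. Since $\varphi(\theta)\in[-1,1]$, equation (6) shows that the same holds for every column of $M$.

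*Rows.* Let $\mathcal V$ be the space of functions of $s$ that are polynomials of degree less than $q$ on each block. Row $0$ lies in $\mathcal V$, so let $N\ge1$.

We have $|\varphi|<1$ on $(0,\pi]$ and $\varphi''(0)<0$. Hence $|\varphi(\theta)|\le e^{-c\theta^2}$ on $[0,\pi]$ for a constant $c>0$. As a function of a real variable $s$, the integral in (6) therefore has $q$-th derivative bounded by
$$\max_{\theta\ge0}\theta^qe^{-cN\theta^2}\le\big(q/(cN)\big)^{q/2}.$$
Its Taylor polynomial of degree $q-1$ at $0$ has error at most $(e|s|/\sqrt{cNq})^q$. This is at most $2^{-q}$ for $|s|\le u:=\sqrt{cNq}/(2e)$.

Use this polynomial on the blocks inside $[-u,u]$, and use zero on all other blocks. On the latter, $|s|>u/2$, and Hoeffding's inequality gives $M_{N,s}\le e^{-s^2/(2m^2N)}=2^{-\Omega(q)}$. So each row is entrywise within $2^{-\Omega(q)}$ of $\mathcal V$.

*Combining the two.* Let $\Pi_{\mathcal U}$ and $\Pi_{\mathcal V}$ be the orthogonal projections, and put $\tilde M=\Pi_{\mathcal U}M\Pi_{\mathcal V}$. In the Frobenius norm,
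$$\|M-\tilde M\|\le\|M-\Pi_{\mathcal U}M\|+\|M-M\Pi_{\mathcal V}\|\le O(n)\cdot2^{-\Omega(q)}.$$
The columns of $\tilde M$ lie in $\mathcal U$ and its rows lie in $\mathcal V$, so it has the required form. The matrix $M$ is computed by repeated convolution. All matrices are rational with polynomial bit length, so Gaussian elimination finds the representation in polynomial time. ∎

Multiplying these approximations over all types gives an exponential sum for $P(\sigma\mid N)$. Its coefficients are sums over up to $(2mn+1)^t$ lattice points, which are too many to enumerate. We evaluate them digit by digit, adapting the automata for linear inequalities of Boudet and Comon (1996). A *box* is a product of integer intervals in $\mathbb Z_d\times\{-mn,\dots,mn\}^{\mathcal T}$.

**Lemma 8.** *Let $0<\eta\le1/2$. In time $(\log(n/\eta))^gn^{O(1)}$ one can compute rationals $x_1,\dots,x_R$ with $R\le(\log(n/\eta))^g$ and, for any given type $\sigma$ and box $\mathcal B$, rationals $C_{\sigma,\mathcal B}(\mathbf j)$ for all $\mathbf j\colon\mathcal T\to[R]$, with the following property. For every profile $N$, the sum*
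$$\sum_{\mathbf j}C_{\sigma,\mathcal B}(\mathbf j)\prod_\tau x_{\mathbf j(\tau)}^{N_\tau}$$
*is within $\eta$ of the probability that $(B,s)\in\mathcal B$ and (4) equals $\sigma$.*

*Proof.* Apply Lemma 7 with $q=O(t\log n+\log(1/\eta))$, chosen so that its error is at most $\eta'=\eta/(4mn+2)^t$. Define
$$C_{\sigma,\mathcal B}(\mathbf j)=\frac1d\sum_{(b,s)}\prod_\tau c_{\mathbf j(\tau)}(s_\tau),$$
where the sum is over all $(b,s)\in\mathcal B$ that give the type $\sigma$. Each product $\prod_\tau\Pr[S_{N_\tau}=s_\tau]$ is then approximated within $2^t\eta'$. The total error is at most $(2mn+1)^t2^t\eta'=\eta$.

To compute the coefficients, fix $b$ and one block for each $s_\tau$. There are $O(\log n)^t$ such choices. Each leaves a system $Hs\le h$ of $O(t)$ integer inequalities, including the interval bounds, whose coefficients have absolute value at most $m$. The summand is now a polynomial in $s$. So it suffices to compute the $q^t$ moments $\sum_s\prod_\tau s_\tau^{e_\tau}$, with $0\le e_\tau<q$, over the integer solutions.

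Write $s=2s'+\epsilon$ with $\epsilon\in\{0,1\}^{\mathcal T}$. Then $Hs\le h$ holds if and only if $Hs'\le\lfloor(h-H\epsilon)/2\rfloor$. The binomial theorem expresses the moments for $h$ through the moments for these $2^t$ new right-hand sides.

By induction, after $i$ such steps every right-hand side is entrywise within $mt+1$ of $h/2^i$. The number of distinct subproblems at each level is therefore bounded in terms of $p$. After $O(\log n)$ levels, the interval bounds confine every variable to $O(t)$ values, and we enumerate the solutions. ∎

**Theorem 3.** *Let $d$ be odd. Given $0<\varepsilon\le1/2$, one can deterministically compute $\tilde Z$ with $|\tilde Z-Z|\le\varepsilon Z$ in time $(\log(n/\varepsilon))^{g(p+\mathrm{tw})}\,|\mathcal I|^{O(1)}$. The same holds if (5) is restricted by prescribing the types of some neurons.*

*Proof.* Apply Lemma 8 to the full box with $\eta=\varepsilon\rho/(2n)$. Write $C_\sigma(\mathbf j)$ for the coefficients and $\tilde P(\sigma\mid N)$ for the resulting approximation. Note that $\log(n/\eta)\le g\cdot\log(n/\varepsilon)$.

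Call a typing *admissible* if it respects the prescribed types, has error at most $\ell$, and has only positive factors in (5). Let $\tilde Z$ be the sum of $\prod_v\tilde P(\sigma_v\mid N_v)$ over the admissible typings. By Lemma 6, each of these factors has relative error at most $\varepsilon/(2n)$. So each product, and hence $\tilde Z$, has relative error at most $\varepsilon$. Expanding the factors gives
$$\tilde Z=\sum_{\text{admissible }(\sigma_v)}\ \sum_{(\mathbf j_v)}\ \prod_{v\text{ not an input}}C_{\sigma_v}(\mathbf j_v)\prod_{uv\in E(G)}x_{\mathbf j_v(\sigma_u)}.\tag{7}$$
We evaluate (7) exactly along a nice tree decomposition.

*The dynamic programming table.* A state specifies a type $\sigma_v$ for each neuron $v$ in the bag. If $v$ is not an input, it also specifies a function $\mathbf j_v$ and the profile formed by the arcs into $v$ introduced so far, truncated at $\Delta$. Finally, it specifies the set of distinct data points on which some forgotten output is wrong.

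The entry of a state is a sum over all consistent choices of $\sigma_v$ and $\mathbf j_v$ for the forgotten neurons, subject to their factors in (5) being positive. Each summand is the product of the factors of (7) that belong to forgotten neurons and introduced arcs. At a leaf, the empty state has entry $1$.

*Introduce node for a neuron.* Extend each state by every permitted choice of $\sigma_v$ and $\mathbf j_v$, with the zero profile.

*Introduce node for an arc $uv$.* Multiply by $x_{\mathbf j_v(\sigma_u)}$ and increase the count of $\sigma_u$ at $v$, up to $\Delta$.

*Forget node.* If $v$ is not an input, discard the states with $P(\sigma_v\mid N_v)=0$ and multiply the others by $C_{\sigma_v}(\mathbf j_v)$. By Lemma 6, the test can be done by brute force on the truncated profile. If $v$ is an output, update the set of wrong data points. Then remove $v$ from the state.

*Join node.* For each pair of states that agree on all $\sigma_v$ and $\mathbf j_v$, multiply the entries, add the profiles with truncation, and take the union of the two sets.

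In each case, contributions to the same state are added. At the root, $\tilde Z$ is the sum of the entries whose sets have total multiplicity at most $\ell$ in $\mathcal D$.

*Running time.* A node has at most $2^p\big(tR^t(\Delta+1)^t\big)^{2\mathrm{tw}+2}\le(\log(n/\varepsilon))^g$ states. Each entry is a sum of at most $(tR^t)^n$ products of at most $n+|E(G)|$ of the precomputed rationals. Over a common denominator, its bit length is therefore within the claimed bound. ∎

The running time is polylogarithmic in $1/\varepsilon$. This allows us to remove the error entirely when sampling.

**Theorem 4.** *Let $d$ be odd. In expected time $(\log n)^{g(p+\mathrm{tw})}\,|\mathcal I|^{O(1)}$, one can output an exactly uniform solution or correctly report that none exists.*

*Proof.* A solution exists if and only if $\tilde Z>0$, so assume that this is the case.

We use the standard lazy comparison of random bits (Knuth & Yao, 1976). Consider a distribution on $K$ ordered elements whose cumulative probabilities can be computed within $2^{-i}$ in time $(i+\log n)^g|\mathcal I|^{O(1)}$. To sample from it, locate a uniform $U\in[0,1]$ among these probabilities by binary search. Round $i$ uses $i$ bits of $U$ and accuracy $2^{-i}$, and is abandoned if a comparison is inconclusive. This happens with probability $O(K2^{-i})$. The outcome has exactly the desired distribution, and the expected time is $(\log K+\log n)^g|\mathcal I|^{O(1)}$.

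First, sample the typing of a uniform solution, one neuron at a time. Here $K=t$. The conditional probabilities are ratios of quantities that Theorem 3 approximates to any relative error.

Given the typing, the parameters of different neurons are independent. For each non-input neuron $v$, sample $(B,s)$ conditioned on (4) being equal to $\sigma_v$. Here $K=d(2mn+1)^t$. In lexicographic order, every initial segment is a disjoint union of at most $t+1$ boxes. The condition has probability at least $\rho$. So Lemma 8, with $\eta$ a small constant multiple of $2^{-i}\rho/t$, supplies the cumulative probabilities.

Finally, for each $v$ and $\tau$, choose the $N_\tau$ individual weights uniformly subject to their sum being $s_\tau$. They can be drawn one at a time from the exact table (6). ∎

In the binary case no approximation is needed, since partial sums never decrease.

**Proposition 1.** *For $d=2$, exact counting and exactly uniform sampling (in expected time) are FPT w.r.t. $p+\mathrm{tw}$.*

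*Proof.* Modify the dynamic program of Theorem 3. In place of $\mathbf j_v$ and the profile, store the partial weighted sums of $v$ on the $p$ data points, truncated at $2$. For both possible biases, these determine the value of $v$. When an arc is introduced, branch on its weight. When a non-input neuron $v$ is forgotten, multiply by the number of biases that give the type $\sigma_v$.

This counts the solutions exactly, also when some weights and biases are prescribed. The parameters can therefore be sampled one at a time. ∎

**Corollary 1.** *Theorems 3 and 4 and Proposition 1 give fixed-parameter algorithms w.r.t. $\alpha+\mathrm{tw}+\omega$ and w.r.t. $\alpha+\mathrm{tw}+\ell$.*

*Proof.* We always have $p\le d^{\alpha+\omega}$. A network fits at most $d^\alpha$ distinct data points, so either $p\le d^\alpha+\ell$ or there is no solution. ∎

**Corollary 2.** *Let $d=2m\ge4$. If the weight $m$ is forbidden, while biases, values and data are unchanged, then Theorems 3 and 4 hold for the remaining networks.*

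*Proof.* The weights are now uniform on $\{-m+1,\dots,m-1\}$. Lemma 5 remains applicable because it only sets weights to zero. The other arguments use only that the weights are uniform on a symmetric integer interval that contains $\{-1,0,1\}$ and lies in $\mathbb Z_d$. They do not use symmetry of the biases. ∎

## 5 Concluding Remarks

For low-dimensional data and small treewidth, finding a quantized network that fits the data is tractable for every $d$. Counting and sampling such networks divide the domains into three classes. Theorem 1 and Corollary 2 trace the hardness of sampling to a single unpaired weight value.

Our algorithms establish a classification, and their dependence on the parameters is too large for practical use. We also leave other priors open. The proof of Theorem 1 is specific to the uniform distribution on $\mathbb Z_d$, and does not cover the mirrored range $\{-m,\dots,m-1\}$. For $d\ge3$ and a rational weight distribution of full support, is approximate counting fixed-parameter tractable exactly when the mean is zero? A second question is whether our algorithms extend to architectures with several wide fully connected layers, whose treewidth is large.
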